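\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf On the least degree of a regression of order statistics that characterizes Student's $t$-distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $\nu>3$ be a real number other than an even integer, or let $\nu=\infty$ (the normal case). For a $t_\nu$-sample of any size, we find all polynomials of degree at most two in the order statistics that have zero regression on one order statistic. No nonzero one has this property for two different means. Hence no quadratic can extend the characterization of Yanev and Ahsanullah to an unknown location. Degree three suffices: for every $3\le\nu\le\infty$, an explicit cubic in the spacings of five observations characterizes the $t_\nu$ location-scale family among continuous distributions with finite variance whose support is an interval. For even $\nu\ge4$ we show that quadratic identities valid on the whole family do exist in samples of size $6\nu$; whether one of them characterizes the family is left open.
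\end{abstract}

\section{Discussion of the Results}

In most applications Student's $t$-distribution is a location-scale model, with a fixed shape and an unknown center and spread. For real $\nu\ge3$, the $t_\nu$-distribution with mean zero and variance one has density
\begin{equation}\label{pdf}
f_\nu(x)=c_\nu\left(1+\frac{x^2}{\nu-2}\right)^{-(\nu+1)/2},\qquad -\infty<x<\infty .
\end{equation}
Let $f_\infty$ be the standard normal density, and let $\T_\nu$ be the location-scale family generated by $f_\nu$. Throughout,
\[
\lambda=\frac{\nu-2}{\nu-1},\qquad \eps=2\lambda-1=\frac{\nu-3}{\nu-1},
\]
with $\lambda=\eps=1$ for $\nu=\infty$.

Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of a sample from the continuous distribution function $F$ of a random variable $X$. A polynomial $P$ has \emph{zero regression on} $X_{k:n}$ if
\begin{equation}\label{zero}
E[P(X_{1:n},\dots,X_{n:n})\mid X_{k:n}]=0\quad\mbox{a.s.}
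\end{equation}
Nevzorov et al.\ \cite{NBA03} characterize the $t_2$ family by a relation (\ref{zero}) of degree one. Akhundov and Nevzorov \cite{AN10} characterize $\T_3$, among distributions with finite variance, by the quadratic relation
\begin{equation}\label{AN}
E[(X_{2:3}-X_{1:3})^2\mid X_{2:3}]=E[(X_{3:3}-X_{2:3})^2\mid X_{2:3}].
\end{equation}
For integer $\nu$, a result of Bernardi et al.\ \cite{BBP17} on $L_p$-quantiles amounts to saying that every member of $\T_\nu$ satisfies (\ref{AN}) with the exponent $\nu-1$ in place of $2$. The degree of that identity grows with $\nu$.

Yanev and Ahsanullah \cite{YA10} keep the degree equal to two for all integers $\nu\ge3$. For $2\le k\le n-1$ they use the relation
\begin{multline}\label{YA}
E\Big[\frac1{k-1}\sum_{i<k}\Big(\frac{\nu-1}2X_{k:n}-(\nu-2)X_{i:n}\Big)^2\,\Big|\,X_{k:n}=x\Big]\\
=E\Big[\frac1{n-k}\sum_{i>k}\Big(\frac{\nu-1}2X_{k:n}-(\nu-2)X_{i:n}\Big)^2\,\Big|\,X_{k:n}=x\Big].
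\end{multline}
Wang \cite{W11} uses relations of the same form with $n=3$ for real $\nu>2$ and for the normal law. Theorem 2 of \cite{YA10} states that (\ref{YA}) characterizes the whole family $\T_\nu$. Its proof, however, covers only distributions with mean zero, and for $\nu>3$ the relation does not survive a shift. Indeed, under a member of $\T_\nu$ with mean $\mu$, the left side of (\ref{YA}) minus the right side equals
\[
(\nu-2)(\nu-3)\,\mu\,\big(E[X\mid X<x]-E[X\mid X>x]\big).
\]

One may hope to remove this restriction by using another quadratic, other ranks, or a larger sample. We show that this is impossible unless $\nu$ is an even integer, and that a cubic always succeeds. Define
\[
S_j^-=\sum_{i<j}(\lambda x_i^2-x_ix_j-\lambda),\qquad
S_j^+=\sum_{i>j}(\lambda x_i^2-x_ix_j-\lambda),
\]
as polynomials in $x_1,\dots,x_n$.

\medskip\noindent
{\bf Theorem 1 (lower bound)}\ {\it Let $3<\nu\le\infty$, where $\nu$ is not an even integer. Let $n\ge2$ and $1\le k\le n$.

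{\rm(a)} Under the density $f_\nu$, a polynomial of degree at most two has zero regression on $X_{k:n}$ if and only if it is a linear combination of the $n-1$ polynomials
\begin{equation}\label{list}
S_j^-\quad(2\le j\le k),\qquad S_j^+\quad(k\le j\le n-1).
\end{equation}

{\rm(b)} No nonzero polynomial of degree at most two has zero regression on $X_{k:n}$ under two members of $\T_\nu$ with different means.}

\medskip\noindent
{\bf Remarks}\ (i) Relation (\ref{YA}) says that $S_k^-/(k-1)-S_k^+/(n-k)$ has zero regression. The ``if'' part of (a) follows from the calculation in \cite{YA10} and the Markov property of order statistics. For the normal law, the equations $ES_j^+=0$ are known relations between product moments (Joshi and Balakrishnan \cite{JB81}). The new statement is that there are no other quadratic identities. (ii) Part (b) applies even if the scale is known, and $P$ may contain linear and constant terms.

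\medskip
We turn to degree three. For a sample of size five put
\begin{gather*}
Y_1=X_{4:5}-X_{3:5},\qquad Y_2=X_{4:5}-X_{2:5},\\
Y_3=X_{4:5}-X_{1:5},\qquad Z=X_{5:5}-X_{4:5},
\end{gather*}
and
\begin{align}
P_\nu={}&Y_1\big[2\lambda^2(Y_1Y_2+Y_2^2+Y_3^2)-\eps\lambda(Y_1Y_2+Y_1Y_3+Y_2^2)-3\eps Y_2Y_3\big]\nonumber\\
&+\eps Z\big[\lambda(Y_3^2-Y_1^2)-Y_1Y_2-Y_1Y_3-Y_2Y_3\big]\label{cubic}\\
&+\lambda Z^2\big[\eps Y_3-Y_2-(1+2\lambda)Y_1\big].\nonumber
\end{align}
Let $\mathcal F$ be the class of continuous distributions with finite variance whose support is an interval, bounded or not.

\medskip\noindent
{\bf Theorem 2 (cubic characterization)}\ {\it Let $3\le\nu\le\infty$ and $F\in\mathcal F$. Then $P_\nu$ is integrable, and $F\in\T_\nu$ if and only if}
\[
E[P_\nu\mid X_{4:5}]=0\quad\mbox{a.s.}
\]

\noindent
{\bf Remarks}\ (i) Neither a density nor a third moment is assumed. The assumption on the support, which is not made in \cite{YA10}, is used in our proof. (ii) For $\nu=3$ the condition is equivalent to (\ref{AN}). (iii) The normal family, with unknown mean and variance, is characterized by
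\begin{align*}
P_\infty={}&Y_1(Y_3-Y_2)(2Y_3-Y_2-Y_1)+Z^2(Y_3-Y_2-3Y_1)\\
&+Z(Y_3^2-Y_1^2-Y_1Y_2-Y_1Y_3-Y_2Y_3).
\end{align*}

Theorems 1 and 2 together give the exact degree.

\medskip\noindent
{\bf Corollary (least degree)}\ {\it Let $3<\nu\le\infty$, where $\nu$ is not an even integer. Over all $n$ and $k$, the least degree of a polynomial $P$ for which {\rm(\ref{zero})} characterizes $\T_\nu$ within $\mathcal F$ is three.}

\medskip
The even integers are true exceptions to Theorem 1, although the sample size needed to detect this tends to infinity with $\nu$.

\medskip\noindent
{\bf Theorem 3 (even degrees of freedom)}\ {\it {\rm(a)} Let $\nu\ge4$ be an even integer and $n\ge k\ge6\nu$. There is a nonzero quadratic form in the spacings $X_{j+1:n}-X_{j:n}$, $1\le j<k$, that has zero regression on $X_{k:n}$ under every member of $\T_\nu$.

{\rm(b)} For each $n\ge2$, both conclusions of Theorem 1 hold for all sufficiently large even $\nu$.}

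\medskip\noindent
{\bf Remarks}\ (i) Thus, for $3\le\nu\le\infty$, a nontrivial identity (\ref{zero}) of degree at most two holds on all of $\T_\nu$, for some $n$ and $k$, if and only if $\nu=3$ or $\nu$ is an even integer. For instance, there is such an identity for $t_4$ and $t_6$, and none for $t_5$. (ii) We have not determined whether one of the identities in Theorem 3(a) characterizes $\T_\nu$. For even $\nu$ we prove only that the least degree of a characterization is at most three.

\section{Proofs}

Let $Q$ be the quantile function of $F$. We regard functions of $x$ as functions of $u=F(x)\in(0,1)$ and write
\[
D=\frac{d}{du},\qquad Jh(u)=\int_0^uh,\qquad \bar Jh(u)=\int_u^1h,
\]
\[
G_i=J^iQ,\qquad \bar G_i=\bar J^iQ,\qquad \tau(x)=(1-\lambda)x^2+\lambda .
\]
Given $X_{k:n}=x$, the order statistics below and above $x$ form two independent ordered samples, from $F$ conditioned on $X<x$ and on $X>x$, respectively.

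We use four lemmas. The first will be applied to fields of complex-valued meromorphic functions on $(0,1)$.

\medskip\noindent
{\bf Lemma 1}\ (Ostrowski \cite{O46}, Kolchin \cite{K68}) Let $K\subset L$ be differential fields of characteristic zero with the same constants. Let $y_1,\dots,y_m\in L$ have their derivatives in $K$. If $y_1,\dots,y_m$ are algebraically dependent over $K$, then some nontrivial linear combination of them with constant coefficients lies in $K$.

\medskip\noindent
{\bf Lemma 2}\ Let $F\in\mathcal F$. The regression of a polynomial $P$ of degree at most two on $X_{k:n}$, at the point $Q(u)$, equals
\begin{equation}\label{rep}
p(Q)+\sum_{N=1}^{k-1}\frac{\Phi_N}{u^N}+\sum_{N=1}^{n-k}\frac{\bar\Phi_N}{(1-u)^N}
+\sum_{i=1}^{k-1}\sum_{j=1}^{n-k}\frac{\gamma_{ij}G_i\bar G_j}{u^i(1-u)^j},
\end{equation}
where $p$ is a polynomial of degree at most two and
\[
\Phi_N=\sum_{i=0}^N\alpha_{Ni}J^{N-i}(QG_i)+\beta_NG_N,\qquad
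\bar\Phi_N=\sum_{i=0}^N\bar\alpha_{Ni}\bar J^{N-i}(Q\bar G_i)+\bar\beta_N\bar G_N .
\]
The array $(p,\alpha,\beta,\bar\alpha,\bar\beta,\gamma)$ does not depend on $F$, and the map from $P$ to this array is a linear bijection.

\medskip\noindent
{\bf Proof.}\ For $r<s<k$, the regression of $X_{r:n}X_{s:n}$ is a positive constant times
\begin{equation}\label{double}
u^{1-k}\iint_{0<v<w<u}v^{r-1}(w-v)^{s-r-1}(u-w)^{k-s-1}Q(v)Q(w)\,dv\,dw .
\end{equation}
Expand $v^{r-1}=(u-(w-v)-(u-w))^{r-1}$. This gives a combination of the functions $u^{-i-j}J^j(QG_i)$ with $i\ge s-r$, $j\ge k-s$ and $i+j\le k-1$, in which the term $(i,j)=(s-r,k-s)$ has a nonzero coefficient. The same statement holds when $r=s$ or $s=k$, with a single integral or none.

Likewise, the regression of $X_{r:n}$, $r\le k$, is a combination of the $u^{-i}G_i$ with $k-r\le i\le k-1$, and the coefficient at $i=k-r$ is nonzero. The upper order statistics are treated in the same way. For $r<k<s$ the regression of $X_{r:n}X_{s:n}$ factorizes. So the map in question is triangular with nonzero diagonal. \hfill$\diamondsuit$

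\medskip
The next lemma is essentially the calculation in \cite{YA10}.

\medskip\noindent
{\bf Lemma 3}\ Let $F\in\mathcal F$ have mean zero and variance one, and put
\[
W=\int_{-\infty}^x(\lambda t^2-xt-\lambda)\,dF(t)=\lambda J(Q^2)-QG_1-\lambda u .
\]
Then $W\equiv0$ on $(0,1)$ if and only if $F$ has the density $f_\nu$. In that case
\begin{equation}\label{stein}
G_1=-\tau(Q)f_\nu(Q),\qquad D(QG_1)=\lambda(Q^2-1).
\end{equation}

\noindent
{\bf Proof.}\ Let $g(x)=-\int_{-\infty}^xt\,dF(t)$. Since $\lambda t^2-xt-\lambda=t(t-x)-\tau(t)$, Fubini's theorem gives
\[
W=\int_{-\infty}^xg(t)\,dt-\int_{-\infty}^x\tau(t)\,dF(t).
\]
The integral defining $W$ vanishes for $x$ outside the support. Hence $W\equiv0$ if and only if $F$ has the density $f=g/\tau$ on the whole line. This is equivalent to $(\tau f)'=-xf$, whose only solution among densities is $f_\nu$. The two formulas (\ref{stein}) are $g=\tau f_\nu$ and $DW=0$. \hfill$\diamondsuit$

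\medskip
The last lemma is where we use that $\nu$ is not even. Let $F$ have the density $f=f_\nu$. The field $K_0=\C(Q,f(Q))=\C(x,f)$ is closed under $D=f^{-1}d/dx$.

\medskip\noindent
{\bf Lemma 4}\ Let $\nu$ be as in Theorem 1. There are analytic functions $e_0=Q,e_1,e_2,\dots$ on $(0,1)$, with $De_i=e_{i-1}$, such that $u$ is transcendental over $K_0(e_1,e_2,\dots)$. With $\eta_i=e_i(0+)$ for $i\ge1$, they have the following further properties.
\begin{itemize}
\item[(A)] If $2\nu$ is not an integer, or $\nu=\infty$, then $e_1\in K_0$, and $e_2,e_3,\dots$ are algebraically independent over $K_0$.
\item[(B)] If $2\nu$ is an odd integer, then $e_1,e_2,e_3\in K_0$, and $e_4,e_5,\dots$ are algebraically independent over $K_0$. Also $\eta_1=0$ and $\eta_2\ne0$.
\item[(C)] If $\nu$ is an odd integer, then $\eta_i\ne0$ for every odd $i$.
\end{itemize}

\noindent
{\bf Proof.}\ For finite $\nu$ put $x=\sqrt{\nu-2}\,\tan\varphi$. Then $du/d\varphi$ and $-G_1$ are positive multiples of $\cos^{\nu-1}\varphi$.

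\emph{Case (C).} Let $\mathcal P\subset\C(x)$ be the ring of polynomials in $\cos2\varphi$ and $\sin2\varphi$. We have $u-\varphi/\pi\in\mathcal P$, so $u$ is transcendental over $K_0=\C(x)$. Choose the antiderivatives so that $\int_0^1e_i\,du=0$. Then $e_1\in\mathcal P$. If $e_i\in\mathcal P$, then $e_i\,du/d\varphi$ is an element of $\mathcal P$ with zero constant term, so $e_{i+1}\in\mathcal P$. Hence all $e_i$ lie in $K_0$, and $e_i(0)=e_i(1)$ for $i\ge1$. Also $e_i(1-u)=(-1)^{i+1}e_i(u)$.

We now argue as for the Bernoulli polynomials. Suppose that $i$ is even and $e_i$ has no zero in $(0,1/2)$, as is true for $i=0$. Then $e_{i+1}$ is strictly monotone on this interval and has integral zero over it, so $\eta_{i+1}\ne0$. Further, $e_{i+2}$ is strictly convex or strictly concave there and vanishes at both ends, so it has no zero inside. Induction gives (C).

\emph{Cases (A) and (B).} Take $e_1=G_1\in K_0$. We first note that
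\begin{equation}\label{nonexact}
(\omega f)'=f\quad\mbox{has no solution }\omega\in\C(x),
\end{equation}
and that in case (A) neither has $(\omega f^2)'=\tau f^2$. For finite $\nu$, both equations reduce to
\[
R'-\frac{2qx}{x^2+\nu-2}\,R=1,\qquad R\in\C(x),
\]
with $q=(\nu+1)/2$ and $q=\nu$, respectively. In the cases stated, $2q$ is not an integer. Comparing orders shows that $R$ has a simple zero at each root of $x^2+\nu-2$ and no finite pole. So $R$ is a polynomial of degree $d\ge2$, and its behavior at infinity forces $d=2q$, which is impossible. For $\nu=\infty$ the equations are $R'-xR=1$ and $R'-2xR=1$. A rational solution would have no pole, and no polynomial is a solution.

Every element of $K_0$ has a unique expansion $\sum\omega_if^i$ with $\omega_i\in\C(x)$. If $f$ is algebraic over $\C(x)$, its degree $d$ is the denominator of $(\nu+1)/2$, so $d\ge3$, and we sum over $0\le i<d$. Otherwise we use formal Laurent series in $f$. Since $f'/f\in\C(x)$, the derivation $d/dx$ acts on each term separately.

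In case (A) take $e_2=G_2$. The $x$-derivative of $c_1u+c_2e_2$ is $c_1f-c_2\tau f^2$. By the preceding two paragraphs, $c_1u+c_2e_2\in K_0$ only if $c_1=c_2=0$. By Lemma 1, $u$ and $e_2$ are algebraically independent over $K_0$.

In case (B), $K_0$ contains $\cos^2\varphi$ and the odd power $\cos^{2\nu+2}\varphi$. It therefore contains $\cos\varphi$, $\sin\varphi$ and $\cos^\nu\varphi$. As $2\nu-2$ is odd, the reduction formula for integrals of powers of the cosine lets us take
\[
e_2=-\sin\varphi\;A(\cos^2\varphi),\qquad e_3=\cos^\nu\varphi\;B(\cos^2\varphi),
\]
where $A$ and $B$ are polynomials with positive coefficients. In particular $\eta_2=A(0)>0$. As $2\nu-1$ is even, $de_4/d\varphi$ is a nonnegative, nonzero trigonometric polynomial. Thus $e_4-c\varphi\in K_0$ for some $c>0$. The function $d\varphi/dx$ is rational and has no rational primitive. Together with (\ref{nonexact}), this shows that $c_1u+c_2e_4\in K_0$ only if $c_1=c_2=0$. So $u$ and $e_4$ are algebraically independent over $K_0$.

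Let $m=2$ in case (A) and $m=4$ in case (B), and choose the later antiderivatives arbitrarily. Suppose that $e_m,\dots,e_{m+l}$ are algebraically dependent over $K_0(u)$. By integration by parts, the primitives of $u^je_{m-1}$, $0\le j\le l$, generate the same field over $K_0(u)$. Lemma 1 then gives a nonzero $h\in\C[u]$ and $z\in K_0(u)$ with $h(u)e_{m-1}=Dz$. The derivation $\partial/\partial u$ of $K_0(u)$ over $K_0$ commutes with $D$. Applying it $\deg h$ times shows that $e_{m-1}$ has a primitive in $K_0(u)$. Thus $e_m\in K_0(u)$, a contradiction. Hence $u,e_m,e_{m+1},\dots$ are algebraically independent over $K_0$. \hfill$\diamondsuit$

\subsection{Proof of Theorem 1}

Let $F$ have the density $f=f_\nu$. By Lemma 3, $E[S_j^-\mid X_{j:n}]$ and $E[S_j^+\mid X_{j:n}]$ are multiples of $W/u$ and $W/(1-u)$, so they vanish. By the Markov property, the polynomials (\ref{list}) have zero regression on $X_{k:n}$. Their quadratic parts are linearly independent, because no product $x_ix_j$ with $i\ne j$ occurs in two of them.

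To prove (a), it remains to show that the polynomials with zero regression form a space of dimension at most $n-1$. There are $n-1$ coefficients $\alpha_{N0},\bar\alpha_{N0}$ in Lemma 2. So it suffices to prove the following claim: \emph{if all $\alpha_{N0}$ and $\bar\alpha_{N0}$ are zero and {\rm(\ref{rep})} vanishes identically, then all coefficients in {\rm(\ref{rep})} are zero.}

Suppose that some $\alpha_{Ni}$, $\beta_N$ or $\gamma_{Nj}$ is nonzero, and take the largest such $N$. Write $\alpha_i,\beta,\gamma_j$ for the coefficients with this first index. We shall reach a contradiction. By the symmetry of $f$, the same argument then disposes of $\bar\alpha$ and $\bar\beta$. What is left is $p(Q)=0$, so $p=0$.

\medskip\noindent
\emph{Step 1. We treat $u$ as an indeterminate.} Let $K\supset\C$ be a differential field of meromorphic functions over which $u$ is transcendental, and let $h\in K$ be analytic. Then there are a constant $c$ and a function $H$ with $DH=h-c$ such that $u$ is transcendental over $K(H)$. Indeed, let $H_0$ be a primitive of $h$. If $u$ and $H_0$ are algebraically independent over $K$, take $H=H_0$. Otherwise Lemma 1 gives $H=H_0-cu\in K$ for some $c$.

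Start from the field $K_0(e_1,e_2,\dots)$ of Lemma 4 and apply this finitely many times. We obtain a field $K$, over which $u$ is transcendental, containing analytic functions $H_{ij}$ with
\[
D^jH_{ij}=Qe_i+\mbox{const},\qquad i\ge1,\quad j\ge0,\quad i+j\le n-1 .
\]
We have
\begin{equation}\label{Ge}
G_i=e_i-\sum_{r=1}^i\eta_r\frac{u^{i-r}}{(i-r)!},\qquad \bar G_i\in(-1)^ie_i+\C[u].
\end{equation}
For $h\in\C[u]$, a $j$-fold antiderivative of $hQ$ is $\sum_{t\ge0}\binom{-j}{t}(D^th)\,e_{j+t}$. It follows that all the functions $G_i$, $\bar G_i$, $\Phi_l$, $\bar\Phi_l$ lie in the polynomial ring $K[u]$. For $y\in K[u]$ let $y^\circ\in K$ be its constant term. The last two formulas give
\begin{equation}\label{circ}
[J^{N-i}(QG_i)]^\circ=H_{i,N-i}-\sum_{r=1}^i\eta_r\binom{i-N}{i-r}e_{N-r}+\mbox{const}.
\end{equation}
Multiply (\ref{rep}) by $u^N(1-u)^{n-k}$ and take the constant term. By the choice of $N$,
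\begin{equation}\label{top}
\sum_{i=1}^N\alpha_i[J^{N-i}(QG_i)]^\circ+(e_N-\eta_N)\Big(\beta+\sum_{j\ge1}\gamma_j\bar G_j^\circ\Big)=0,
\end{equation}
where $\bar G_j^\circ=(-1)^je_j+\mbox{const}$. This is an identity between analytic functions on $(0,1)$.

\medskip\noindent
\emph{Step 2. All $\gamma_j$ vanish.} On the imaginary axis,
\[
F(\ii t)=\frac12+\ii\int_0^tf(\ii s)\,ds .
\]
The integrand is positive for $0\le s<\sqrt{\nu-2}$, and the integral tends to infinity as $t\uparrow\sqrt{\nu-2}$. This includes $\nu=\infty$. Therefore $Q$, and with it every function in (\ref{top}), continues analytically along the half-line $u=1/2+\ii y$, $y\ge0$. There $Q=\ii T(y)$, where $T$ is increasing and $T(0)=0$. Moreover $T$ is bounded for finite $\nu$, and $T(y)=O(\sqrt{\log y})$ for $\nu=\infty$.

Up to a polynomial of degree less than $j$, the function $e_j$ is $\ii^{j+1}$ times the $j$-fold integral of $T$. So, for large $y$ and some positive constants $c_j,c_j'$,
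\[
c_jy^j\le|e_j|\le c_j'y^j\sqrt{\log y}.
\]
By (\ref{circ}), the first sum in (\ref{top}) is $O(y^N\log y)$. If some $\gamma_j$ is nonzero, the second term has modulus at least $cy^{N+1}$ with $c>0$. Hence all $\gamma_j$ are zero.

\medskip\noindent
\emph{Step 3. A differential identity.} Let $m$ be the largest index with $\alpha_m\ne0$, or $m=0$ if there is none. Apply $D^N$ to (\ref{top}). By (\ref{circ}),
\begin{equation}\label{eform}
\sum_{i=1}^m\alpha_i\Big[D^i(Qe_i)-\sum_{r=1}^i\eta_r\binom{i-N}{i-r}D^rQ\Big]+\beta Q=0 .
\end{equation}
Put $\vartheta=uD$, so that $D^l(u^lh)/l!=\binom{\vartheta+l}{l}h$. Substituting (\ref{Ge}) turns (\ref{eform}) into
\begin{equation}\label{Gform}
\sum_{i=1}^m\alpha_iD^i(QG_i)+\beta Q+\sum_{r=1}^{m-1}\eta_rD^r\big[C_r(\vartheta)Q\big]=0,
\end{equation}
where
\[
C_r(\rho)=\sum_{i=r}^m\alpha_i\left[\binom{\rho+i-r}{i-r}-\binom{i-N}{i-r}\right].
\]
For $r<m$ the polynomial $C_r$ has degree exactly $m-r$, and $C_r(r-N)=0$.

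If $m\le1$, then (\ref{stein}) and (\ref{Gform}) give $\alpha_1\lambda(Q^2-1)+\beta Q=0$. So $\alpha_1=\beta=0$, contrary to the choice of $N$.

Let $m\ge2$. In (\ref{eform}) the function $e_m$ occurs only in the term $\alpha_me_mD^mQ$, so $e_m\in K_0(e_1,\dots,e_{m-1})$. This excludes case (A) of Lemma 4, and in case (B) it gives $m\le3$.

Consider case (B) with $m=2$. Since $\eta_1=0$ and
\[
D^2(QG_2)=G_2D^2Q-2\tau(Q)+Q^2,
\]
equation (\ref{Gform}) gives $G_2D^2Q=O(Q^2)$ as $u\to1$. But $G_2(1)<0$, and $D^2Q=-f'/f^3$ is of exact order $Q^{2\nu+1}$. This is a contradiction.

\medskip\noindent
\emph{Step 4. The remaining cases.} These are case (B) with $m=3$, and case (C) with $m\ge2$. In both, the largest $r<m$ with $\eta_r\ne0$ exists and satisfies $m-r\le2$.

As $x\to-\infty$ we have $F(x)=c|x|^{-\nu}(1+c'x^{-2}+\cdots)$ with $c'\ne0$. Inverting gives a convergent expansion
\[
Q(u)=\sum_{l\ge0}a_lu^{\rho_l},\qquad \rho_l=\frac{2l-1}{\nu},\qquad a_0a_1\ne0,
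\]
for small $u$. The term with index $r$ in the last sum of (\ref{Gform}) is
\[
\eta_r\sum_{l\ge0}a_lC_r(\rho_l)\,\rho_l(\rho_l-1)\cdots(\rho_l-r+1)\,u^{\rho_l-r}.
\]
The terms with smaller index are $O(u^{1-r-1/\nu})$, and the rest of (\ref{Gform}) is $O(u^{-2/\nu})$. Since $\nu>3$ and $r\ge1$, both bounds are $o(u^{1/\nu-r})$. So the coefficients with $l=0$ and $l=1$ vanish, that is,
\[
C_r(-1/\nu)=C_r(1/\nu)=0 .
\]
But $C_r$ has degree one or two, and it also vanishes at the integer $r-N$. This contradiction proves the claim, and hence (a).

\medskip
To prove (b), we may assume after an affine change of variables in $P$ that the two laws are those of $X$ and $\mu+\sigma X$, where $X$ has density $f_\nu$ and $\mu\ne0$. Then $P$ and $\tilde P=P(\mu+\sigma x_1,\dots,\mu+\sigma x_n)$ both lie in the span of (\ref{list}). An element of this span is determined by its quadratic part, so $\tilde P=\sigma^2P$. Comparing linear parts gives $\partial P=0$, where $\partial=\sum_i\partial/\partial x_i$.

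Let $c_j$ be the coefficient of $S_j^-$ in $P$, and put $t_i=c_{i+1}+\dots+c_k$. Since $\partial S_j^-=\sum_{i<j}(\eps x_i-x_j)$, the coefficients of $x_1,\dots,x_{k-1}$ in $\partial P$ give
\[
\eps t_1=0,\qquad(\eps+i-1)t_i=(i-1)t_{i-1}\quad(2\le i<k).
\]
As $\eps>0$, all $t_i$ and hence all $c_j$ are zero. The coefficients of the $S_j^+$ vanish in the same way, so $P=0$. \hfill$\diamondsuit$

\subsection{Proof of Theorem 2}

The polynomial $P_\nu$ has degree at most two in the pair $(X_{1:5},X_{5:5})$. Each of the other three order statistics is bounded in modulus by the second largest of the $|X_i|$, where $X_1,\dots,X_5$ is the sample. So $|P_\nu|$ is at most a constant times $\sum_{i\ne j}X_i^2|X_j|$, which is integrable. Since $P_\nu$ is a homogeneous polynomial in the spacings, we may assume that $F$ has mean zero and variance one.

Let $X'$ be an independent copy of $X$. For $j=1,2$ put
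\begin{gather*}
L_j=E[(x-X)^j\mid X<x],\qquad R_j=E[(X-x)^j\mid X>x],\\
M_j=E[(x-\max(X,X'))^j\mid X<x,\ X'<x].
\end{gather*}
Given $X_{4:5}=x$, the variables $Y_1\le Y_2\le Y_3$ are an ordered sample from the law of $x-X$ given $X<x$, and $Z$ is independent of them. Writing $E_x$ for the conditional expectation, we have
\begin{align*}
3L_1&=E_x[Y_1+Y_2+Y_3], & 3L_2M_1&=E_x[Y_1(Y_1Y_2+Y_2^2+Y_3^2)],\\
3M_1&=E_x[2Y_1+Y_2], & 3L_1M_2&=E_x[Y_1(Y_1Y_2+Y_1Y_3+Y_2^2)],\\
3(L_2-M_2)&=E_x[Y_3^2-Y_1^2], & 3L_1^2&=E_x[Y_1Y_2+Y_1Y_3+Y_2Y_3],
\end{align*}
and $L_1^3=E_x[Y_1Y_2Y_3]$. Therefore $E_xP_\nu=3\Delta$, where
\begin{align}
\Delta={}&2\lambda^2L_2M_1-\eps\lambda L_1M_2-\eps L_1^3\nonumber\\
&+\eps R_1[\lambda(L_2-M_2)-L_1^2]+\lambda R_2(\eps L_1-2\lambda M_1)\label{Delta1}\\
={}&\eps(L_1+R_1)[\lambda(L_2-M_2)-L_1^2]-\lambda(L_2-R_2)(\eps L_1-2\lambda M_1).\label{Delta2}
\end{align}

Let $W$ be as in Lemma 3, and put $V=JW$ and $g=-G_1>0$. The support is an interval, so $Q$ and all these functions are continuous in $u\in(0,1)$. Compute the mean of $\lambda X^2-xX-\lambda$ given $X<x$ and given $X>x$, noting that its unconditional mean is zero. This gives
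\[
\frac Wu=\lambda L_2-\eps xL_1-\tau(x),\qquad -\frac W{1-u}=\lambda R_2+\eps xR_1-\tau(x).
\]
Next compute the mean of $\lambda\min(X,X')^2-XX'-\lambda$ given $X,X'<x$. Conditioning on $\max(X,X')$ shows that it is $2V/u^2$. Expanding it about $x$ gives
\[
\frac{2V}{u^2}=\lambda(2L_2-M_2)-L_1^2-2x(\eps L_1-\lambda M_1)-\tau(x).
\]
Subtracting, we find
\begin{align*}
\frac W{u(1-u)}&=\lambda(L_2-R_2)-\eps x(L_1+R_1),\\
\frac{2V}{u^2}-\frac Wu&=\lambda(L_2-M_2)-L_1^2-x(\eps L_1-2\lambda M_1).
\end{align*}
Eliminate $x$ between these two equations, and use (\ref{Delta2}) and $L_1+R_1=g/(u(1-u))$. The result is
\begin{equation}\label{key}
u(1-u)\Delta=\frac{2\eps g}{u^2}\,V-b\,W,\qquad b=\frac{\eps g}u+\eps L_1-2\lambda M_1 .
\end{equation}

If $F\in\T_\nu$, then $W\equiv0$ by Lemma 3, and (\ref{key}) gives $\Delta\equiv0$.

Conversely, suppose that $P_\nu$ has zero regression. By continuity, $\Delta\equiv0$ on $(0,1)$. If $\nu=3$, then $\eps=0$ and $b=-M_1<0$, so $W\equiv0$ and Lemma 3 applies. Assume now that $\eps>0$.

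We first show that the support is unbounded above. Suppose that it has a finite right endpoint $x^*$. As $x\uparrow x^*$, the moments $R_1,R_2$ tend to zero, while $L_j,M_j$ tend to their values at $x^*$. Since $\eps\le\lambda$ and $\eps\le\lambda^2$, formula (\ref{Delta1}) gives
\begin{align*}
\lim_{x\uparrow x^*}\Delta&\ge\lambda^2(2L_2M_1-L_1M_2-L_1^3)\big|_{x=x^*}\\
&=\frac{\lambda^2}3E\big[Y_1(Y_3-Y_2)(2Y_3-Y_2-Y_1)\big]>0,
\end{align*}
where now $Y_1<Y_2<Y_3$ is an ordered sample from the law of $x^*-X$. This contradicts $\Delta\equiv0$.

Thus $x\to\infty$ as $u\to1$. In this limit $g/u\to0$, $L_1=x+O(1)$ and $M_1=x+O(1)$. Since $\eps-2\lambda=-1$,
\begin{equation}\label{bneg}
b=-x+O(1)\to-\infty .
\end{equation}

Suppose that $V\not\equiv0$, and let $(u_0,u_1)\subset(0,1)$ be a maximal interval on which $V\ne0$. Then $V(u_0)=0$, also when $u_0=0$. On this interval (\ref{key}) reads $b\,DV=2\eps gV/u^2\ne0$. So the continuous function $b$ has a constant sign there, and
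\[
D(V^2)=\frac{4\eps g}{u^2\,b}\,V^2 .
\]
Since $V^2$ starts from zero, it cannot decrease. Hence $b>0$ and $V^2$ increases throughout the interval. It follows that $u_1=1$, and this contradicts (\ref{bneg}).

Therefore $V\equiv0$ and $W\equiv0$, and $F$ has the density $f_\nu$ by Lemma 3. \hfill$\diamondsuit$

\subsection{Proof of Theorem 3}

(a) It suffices to consider the density $f_\nu$, because a quadratic form in the spacings is multiplied by $\sigma^2$ under $X\mapsto\mu+\sigma X$. Put $a=k-1$ and $x=-\sqrt{\nu-2}\,\cot\theta$, $0<\theta<\pi$. Then $du/d\theta$ is a multiple of $\sin^{\nu-1}\theta$, and $\nu-1$ is odd. So each of
\[
u,\qquad Q\,\frac{du}{d\theta},\qquad Q^2\,\frac{du}{d\theta}
\]
is a trigonometric polynomial of order at most $\nu-1$. The first two are even in $\theta$ and the third is odd.

Let $\mathcal V_d$ be the space of even functions $T_0+\theta T_1+\theta^2T_2$, where the $T_i$ are trigonometric polynomials of order at most $d$. Its dimension is $3d+2$.

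For $r<s<k$, multiply (\ref{double}) by $u^a$. We get a combination of the functions
\[
u^i\int_0^uw^jQ(w)\int_0^wv^lQ(v)\,dv\,dw,\qquad i+j+l=a-2 .
\]
Each integration raises the degree in $\theta$ by at most one and reverses the parity of the integrand. So these functions lie in $\mathcal V_{(\nu-1)a}$. The cases $r=s$ and $s=k$ involve at most one integration and at most two factors $Q(u)$. Hence, for $1\le r\le s\le k$,
\[
u^a\sin^2\theta\;E[X_{r:n}X_{s:n}\mid X_{k:n}=Q(u)]\in\mathcal V_{(\nu-1)a+2}.
\]
This space has dimension $3(\nu-1)a+8$. The quadratic forms in the $a$ spacings make up a space of dimension
\[
\frac{ak}2\ge3\nu a>3(\nu-1)a+8 .
\]
So some nonzero form has zero regression.

(b) Fix $n$ and $k$, and let $d$ be the dimension of the space of polynomials of degree at most two in $n$ variables. By Theorem 1 for $\nu=\infty$, the linear map from $P$ to its regression function under $f_\infty$ has rank $d-(n-1)$. Choose finitely many points $x$ such that evaluation of the regression at these points already has this rank.

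For $\nu\ge4$ the densities $f_\nu$ are bounded by a fixed multiple of $(1+x^2)^{-5/2}$, and $f_\nu\to f_\infty$ pointwise. So the values of the regressions at the chosen points converge as $\nu\to\infty$, and the rank is at least $d-(n-1)$ for all large $\nu$. The polynomials (\ref{list}) have zero regression for every $\nu$, and therefore span the kernel for all large $\nu$. This is conclusion (a) of Theorem 1. Conclusion (b) was derived from it using only $\eps>0$. Since $k$ takes finitely many values, the proof is complete. \hfill$\diamondsuit$

\begin{thebibliography}{9}

\bibitem{AN10} Akhundov, I. and Nevzorov, V.B. (2010). A simple characterization of Student's $t_3$ distribution. Statist. Probab. Lett., 80(5-6), 293-295.

\bibitem{BBP17} Bernardi, M., Bignozzi, V., and Petrella, L. (2016). On the $L_p$-quantiles for the Student $t$ distribution. arXiv:1605.07947.

\bibitem{JB81} Joshi, P.C. and Balakrishnan, N. (1981). An identity for the moments of normal order statistics with applications. Scand. Actuarial J., 1981, 203-213.

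\bibitem{K68} Kolchin, E.R. (1968). Algebraic groups and algebraic dependence. Amer. J. Math., 90, 1151-1164.

\bibitem{NBA03} Nevzorov, V.B., Balakrishnan, N., and Ahsanullah, M. (2003). Simple characterizations of Student's $t_2$-distribution. The Statistician, 52(3), 395-400.

\bibitem{O46} Ostrowski, A. (1946). Sur les relations alg\'ebriques entre les int\'egrales ind\'efinies. Acta Math., 78, 315-318.

\bibitem{W11} Wang, J. (2011). A simple characterization of Student's distributions and normal distributions. Statist. Probab. Lett., 81, 903-906.

\bibitem{YA10} Yanev, G.P. and Ahsanullah, M. (2010). Characterizations of Student's $t$-distribution via regressions of order statistics. arXiv:1010.4355.

\end{thebibliography}
\end{document}
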